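# UNIVERSAL RATES OF IMPROVEMENT OVER INADMISSIBLE ESTIMATORS OF A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The mean $\mu$ of a $p$-variate normal vector $Y$ with identity covariance matrix is estimated under squared error loss. For $p\ge3$, every inadmissible minimax estimator can be improved at all $\mu$ by a positive multiple of $(1+\|\mu\|)^{-\kappa}$ if and only if $\kappa>p$ and $\kappa\ge 2p-4$. For spherically symmetric minimax estimators the condition is $\kappa>p$. For inadmissible estimators with risk at most $p+B$, where $B>0$ and $p\ge1$, the rate $e^{-\gamma\|\mu\|}$ is always attainable if and only if $\gamma>\sqrt B$. These results follow from exact criteria for all rates satisfying a mild regularity condition.

Further, an estimator $\delta$ is dominated by adding a rational function of $Y$ if it is not generalized Bayes, its risk grows at most polynomially, and $y\cdot(\delta(y)-y)$ is bounded above. Every inadmissible semialgebraic estimator with finite risk can be improved at a power rate. The dominating estimators are shown to exist, but are not computed.

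## 1. Introduction

Suppose that $Y$ is distributed as $N_p(\mu,I)$, and put $S=\|Y\|^2$. An estimator $\delta(Y)$ of $\mu$ has the risk

$$R(\delta,\mu)=E_\mu\|\delta(Y)-\mu\|^2,$$

which is assumed finite for all $\mu$. It is minimax if its risk never exceeds $p$. The difference $R(\delta,\mu)-R(\delta',\mu)$ is called the *gain* of $\delta'$ over $\delta$, and $\delta'$ is *as good as* $\delta$ if the gain is nowhere negative.

For $p\ge3$ the estimator $(1-(p-2)/S)Y$ of James and Stein [7] has a gain over $Y$ of order $\|\mu\|^{-2}$. Li and Kuo [8], cited in [1] as Tze and Wen, improved it by adding a term $dY/S^r$. Akai [1] extended their result. In particular he showed that

$$\Big(1-\frac bS+\frac d{S^r}\Big)Y\tag{1.1}$$

dominates $(1-b/S)Y$ for small $d>0$ if $r>1$ is an integer, $b>p-2r$ and $p>2(2r-1)$. He also treated $(1-b/(a+S))Y$ for $p>6$. The gain of (1.1) is of order $\|\mu\|^{-2r}$. Maruyama and Takemura [10] obtained gains over the James–Stein estimator of order $(\|\mu\|\log\|\mu\|)^{-2}$.

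Other improvements vanish far more quickly. The positive-part estimator gains only $\exp\{-\|\mu\|^2/2+O(\|\mu\|)\}$ over the James–Stein estimator [9]. No more can be gained by altering an estimator on a bounded set, as Shao and Strawderman [12] did to dominate the positive-part estimator. Brown's theory [5] decides whether an estimator with bounded risk is admissible, but it gives no rate of improvement. For a general inadmissible estimator, the usual averaging argument guarantees only a gain of the above Gaussian order.

This paper determines which rates follow from inadmissibility and a bound on the risk alone. A positive continuous function $w$ on $R^p$ is called a *weight* if, for some $C$,

$$w(x+y)\le Ce^{C\|y\|}w(x)\qquad\text{for all }x,y.\tag{1.2}$$

A weight is *attainable* for $\delta$ if there are an estimator $\delta'$ and a constant $c>0$ such that

$$R(\delta',\mu)\le R(\delta,\mu)-c\,w(\mu)\qquad\text{for all }\mu .$$

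Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$.

In Section 2, attainability is shown to be equivalent to a Hardy inequality when $\delta(y)-y$ is bounded. This is a quantitative form of Brown's criterion.

In Section 3, the main theorem is proved. Let $\mathcal C_B$ be the class of estimators with risk at most $p+B$, and put

$$K(y)=\begin{cases}\langle y\rangle^{4-2p},& B=0,\ p\ge3,\\ \langle y\rangle^{1-p}e^{-\sqrt B\|y\|},& B>0,\ p\ge1.\end{cases}\tag{1.3}$$

A weight $w$ is attainable for every inadmissible member of $\mathcal C_B$ if and only if the convolution $w*K$ is bounded by a multiple of $K$. Thus a gain of power order, as in (1.1), is available for every inadmissible minimax estimator, without symmetry or smoothness. For $p\ge5$ the best universal power is $\langle\mu\rangle^{-(2p-4)}$. If the risk may exceed $p$ by any positive amount, no power is universal.

In Section 4, rational corrections like that in (1.1) are shown to improve every estimator that is not generalized Bayes, has a risk of polynomial growth, and satisfies a version of Akai's condition $b>p-2r$. Gains of power order are also obtained for inadmissible semialgebraic estimators.

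Let $\varphi_t$ be the density of $N_p(0,tI)$ and let $P_t$ denote convolution with $\varphi_t$. A prior is a nonzero measure $\pi$ whose marginal density $m=P_1\pi$ is finite everywhere. Its generalized Bayes estimator $\delta_\pi(y)=y+\nabla\log m(y)$ is real analytic. For a finite prior,

$$D(\delta,\pi)\equiv\int\|\delta-\delta_\pi\|^2m=\int R(\delta,\mu)\,d\pi-\int R(\delta_\pi,\mu)\,d\pi .\tag{1.4}$$

Integrals without an indicated measure are Lebesgue integrals over $R^p$. The letters $c$ and $C$ denote positive constants, which may vary but never depend on $\pi$. The notation $f\asymp f'$ means $cf\le f'\le Cf$. Every weight satisfies $P_tw\asymp w$, so that $\int w\,d\pi\asymp\int wm$.

We use the following result of Brown [5, Theorem 3.1.1]: every admissible estimator equals some $\delta_\pi$ almost everywhere.

The estimators as good as a given $\delta$ form a convex subset of $L^2(N_p(0,I))$, which is closed by Fatou's lemma. Its unique element of least norm minimizes the risk at $0$ and is therefore admissible. We call it the *canonical improvement* of $\delta$. It is generalized Bayes, and by uniqueness it is spherically symmetric if $\delta$ is.

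Two lemmas are used throughout. Parts (i) and (ii) of the first are the usual duality argument, which goes back to Stein [13].

**Lemma 1.1.**

(i) If the gain of $\delta'$ over $\delta$ is at least $w\ge0$, then every finite prior satisfies

$$\int w\,d\pi+D(\delta',\pi)\le D(\delta,\pi),\qquad \int\|\delta-\delta'\|^2m\le4D(\delta,\pi).$$

(ii) If $w\ge0$ and $\int w\,d\pi\le D(\delta,\pi)$ for all finitely supported $\pi$, then some estimator has a gain of at least $w$ over $\delta$.

(iii) If $\delta$ is inadmissible, $w$ is a weight, and

$$\int w\,d\pi\le C\Big\{D(\delta,\pi)+\int\varphi_2\,d\pi\Big\}\tag{1.5}$$

for all finitely supported $\pi$, then $w$ is attainable for $\delta$.

*Proof.* (i) The first inequality follows from (1.4). The second then follows from the triangle inequality in $L^2(m)$.

(ii) On $L^2(N_p(0,I))$ each $R(\cdot,\mu)$ is convex and lower semicontinuous, and the sublevel sets of $R(\cdot,0)$ are weakly compact. Hence it suffices to obtain the gain on an arbitrary finite set $F$ containing $0$. For the same reasons, the vectors in $R^F$ that lie above some risk vector form a closed convex set. If this set omitted $R(\delta,\cdot)-w$, a separating hyperplane would give a prior on $F$ with $\int\{R(\delta,\mu)-w\}\,d\pi<\int R(\delta_\pi,\mu)\,d\pi$. This contradicts the assumption.

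(iii) Let $\delta'$ dominate $\delta$ and put $q=\|\delta-\delta'\|^2$. Then $P_1q$ is bounded away from zero on bounded sets, while $\varphi_2/w\to0$ at infinity. Hence $C\varphi_2\le w/2+C'P_1q$ for some $C'$. By (i), $\int P_1q\,d\pi=\int qm\le4D(\delta,\pi)$. Substitute this in (1.5) and apply (ii). ∎

The second lemma rests on an inequality for the bias, of the kind used by Stein [14].

**Lemma 1.2.** Let $\delta^*=\delta_{\pi^*}$ have risk at most $p+B$. Put $m^*=P_1\pi^*$ and $u=\exp(\frac12P_1\log m^*)$. The following hold with constants depending only on $p$ and $B$.

(i) $u^2\asymp m^*$ and $\|\nabla\log u\|\le C$.

(ii) The function $V=B/4-\Delta u/u$ satisfies $0\le V\le C$.

(iii) $P_1m^*\le Cm^*$, and the posterior expectation of $\|\mu-y\|^2$ given $Y=y$ is at most $C$. In particular $\|\delta^*(y)-y\|\le C$.

*Proof.* The function $F(y)=\log m^*(y)+\|y\|^2/2$ is convex with gradient $\delta^*$. Hence

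$$z\cdot\delta^*(y)\le F(y+z)-F(y)\le z\cdot\delta^*(y+z).$$

Integration against $\varphi_1(z)$ and the Schwarz inequality give

$$-p/2\le P_1\log m^*-\log m^*\le\sqrt{p(p+B)}-p/2 .\tag{1.6}$$

Put $g=\nabla\log m^*$. Then $\beta=P_1g=2\nabla\log u$ is the bias of $\delta^*$, so $\|\beta\|^2\le p+B$. This proves (i).

Next, $\operatorname{div}\beta(\mu)=E_\mu\{(Y-\mu)\cdot g(Y)\}$, which is bounded because $E_\mu\|g\|^2\le C$. Moreover

$$p+B\ge R(\delta^*,\mu)=p+2\operatorname{div}\beta+E_\mu\|g\|^2\ge p+2\operatorname{div}\beta+\|\beta\|^2=p+4\Delta u/u .$$

This proves (ii).

By (i), $m^*$ is a weight, so $P_2\pi^*=P_1m^*\le Cm^*$. The rest of (iii) follows from $\|z\|^2\varphi_1(z)\le C\varphi_2(z)$. ∎

The left inequality of (1.6) uses only convexity. It also holds for the marginal density of any compactly supported prior.

## 2. Generalization of Brown's criterion

In this section $\delta^*=\delta_{\pi^*}$ is a generalized Bayes estimator with bounded risk and marginal density $m^*$. For a finite prior $\pi$ put $h=(m/m^*)^{1/2}$. Since $\delta_\pi-\delta^*=2\nabla\log h$, we have Brown's identity

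$$D(\delta^*,\pi)=4\int\|\nabla h\|^2m^*.\tag{2.1}$$

Let $\zeta_T(y)=\min\{1,(2-\|y\|/T)_+\}$.

**Theorem 2.1.** Let $\delta$ be an estimator, let $q=\|\delta-\delta^*\|^2$, and let $w$ be a weight. Consider the condition that, for some $C$,

$$\int wf^2m^*\le C\int\big(\|\nabla f\|^2+qf^2\big)m^*\tag{2.2}$$

for all Lipschitz functions $f$ with compact support.

(i) If $\delta^*$ is as good as $\delta$ and (2.2) holds, then $w$ is attainable for $\delta$.

(ii) If $q$ is bounded and $w$ is attainable for $\delta$, then (2.2) holds.

*Proof.* (i) Let $\pi$ be finitely supported. Apply (2.2) to $\zeta_Th$ and let $T\to\infty$, noting that $h^2m^*=m$ is integrable. By (2.1) and Lemma 1.1(i),

$$\int wm\le C\Big\{D(\delta^*,\pi)+\int qm\Big\}\le CD(\delta,\pi).$$

Lemma 1.1(ii) gives the assertion.

(ii) We may assume that $f\ge0$ and $f\not\equiv0$. As in [5], the test function is converted into a prior. Put $\bar f=P_2f$ and $\pi=\bar f^{\,2}\pi^*$. This prior is finite, because its mass is at most $\int f^2P_1m^*$.

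Let $E^y$ denote the posterior expectation under $\pi^*$. Then

$$h(y)^2=E^y\bar f(\mu)^2,\qquad 2h\nabla h=E^y\big\{(\mu-\delta^*(y))(\bar f(\mu)^2-h(y)^2)\big\}.$$

Since $E^y(\bar f+h)^2\le4h^2$, the Schwarz inequality gives

$$\|\nabla h\|^2\le E^y\big\{\|\mu-\delta^*(y)\|^2(\bar f(\mu)-h(y))^2\big\}.$$

Put $J(y)=E^y\{\langle\mu-y\rangle^2(\bar f(\mu)-f(y))^2\}$. The triangle inequality shows that $(h-f)^2\le J$. Lemma 1.2(iii) then shows that $\|\nabla h\|^2\le CJ$.

Now $\langle z\rangle^2\varphi_1(z)\le C\varphi_2(z)$. Also, by the Gaussian Poincaré inequality, the variance of $f$ under $N_p(\mu,2I)$ is at most $2P_2(\|\nabla f\|^2)(\mu)$. Therefore

$$\int\big\{\|\nabla h\|^2+(h-f)^2\big\}m^*\le C\int Jm^*\le C\int\|\nabla f\|^2P_2\pi^*\le C\int\|\nabla f\|^2m^*.\tag{2.3}$$

By attainability, Lemma 1.1(i) and (2.1),

$$\int wh^2m^*\le CD(\delta,\pi)\le C\int\big(\|\nabla h\|^2+qh^2\big)m^*.$$

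Since $q$ is bounded, so is the risk of $\delta$, and hence so is $w$. Thus (2.3) allows $h$ to be replaced by $f$ on both sides, with constants independent of $f$. ∎

**Corollary 2.1.** Suppose that $\delta(y)-y$ is bounded, and let $\delta^*$ be the canonical improvement of $\delta$. Then a weight $w$ is attainable for $\delta$ if and only if (2.2) holds.

*Proof.* The function $q$ is bounded by Lemma 1.2(iii). ∎

The right side of (2.2) is the Dirichlet form of Brown's diffusion for $\delta^*$, killed at rate $q$. Brown's question of recurrence concerns the case $q=0$.

**Example 2.1.** For $\delta=\delta^*=Y$ we have $m^*=1$ and $q=0$. If $p\ge3$, Hardy's inequality gives (2.2) with $w=\langle\mu\rangle^{-2}$, the order of the James–Stein gain.

## 3. Estimators dominating the members of $\mathcal C_B$

Throughout this section $B\ge0$, with $p\ge3$ if $B=0$, and $K$ is given by (1.3).

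**Theorem 3.1.** For a weight $w$ the following conditions are equivalent.

(i) $w$ is attainable for every inadmissible $\delta\in\mathcal C_B$.

(ii) $w*K\le CK$ for some $C$.

(iii) There is a constant $c=c(p,B,w)>0$ with the following property. If $\delta\in\mathcal C_B$ is dominated by an estimator whose gain at one point $\mu_0$ is $\varepsilon$, then some estimator has a gain over $\delta$ of at least $c\,\varepsilon^2w(\mu-\mu_0)$ at every $\mu$.

*Proof.* Clearly (iii) implies (i). For the other implications let $H=-\Delta+B/4$, and let

$$G=\frac12\int_0^\infty e^{-Bt/8}\varphi_t\,dt$$

be its Green function. This is the Newton kernel if $B=0$ and a Bessel kernel if $B>0$. It is positive and locally integrable, and $G^2\asymp K$ outside the unit ball. Hence, for each $t>0$, the function $\Gamma_t=P_tG$ satisfies

$$\Gamma_t^2\asymp K,\qquad H\Gamma_t=\varphi_t .\tag{3.1}$$

*(ii) implies (iii).* All constants in this part depend only on $p$, $B$ and $w$. Let $\delta\in\mathcal C_B$, let $\delta^*$ be its canonical improvement, and take $u$ and $V$ from Lemma 1.2. Let $\pi$ be a compactly supported prior and write $D=D(\delta,\pi)$.

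We first show that a function comparable to $\sqrt m$ lies within a distance $C\sqrt D$ of a supersolution of $H$. Put

$$[f,f']=\int\Big(\nabla f\cdot\nabla f'+\frac B4ff'\Big),\qquad[f]=[f,f],$$

and let $\mathcal X$ be the completion of $C_c^\infty$ for this inner product. It contains the Sobolev space $W^{1,2}$. It is continuously embedded in $L^2$ if $B>0$, and in $L^{2p/(p-2)}$ if $B=0$.

For $f\in C_c^\infty$, integration by parts gives the ground state identity

$$[f]-\int Vf^2=\int\|\nabla f-f\nabla\log u\|^2.\tag{3.2}$$

It extends to $W^{1,2}$, since $V$ and $\nabla\log u$ are bounded. Since $V\ge0$, Fatou's lemma gives $\int Vf^2\le[f]$ for all $f\in\mathcal X$.

Put $v=hu$, where $h=(m/m^*)^{1/2}$. Then $v\asymp\sqrt m$ and $\nabla v-v\nabla\log u=u\nabla h$. By (2.1) and Lemma 1.1(i), $v$ belongs to $W^{1,2}$ and

$$[v]-\int Vv^2=\int u^2\|\nabla h\|^2\le CD .$$

Let $U$ be the element of least norm in the closed convex set $\{f\in\mathcal X:f\ge v\}$. This set contains $v$, so $[U,v-U]\ge0$. As $V\ge0$ and $U\ge v\ge0$, we obtain

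$$[U-v]\le[v]-[U]\le[v]-\int VU^2\le[v]-\int Vv^2\le CD .\tag{3.3}$$

Minimality also gives $[U,f]\ge0$ for $f\ge0$. Hence there is a nonnegative Radon measure $\nu$ such that $[U,f]=\int f\,d\nu$ for $f\in C_c^\infty$.

Next we estimate $U$. The function $\Gamma_1$ is the limit in $\mathcal X$ of its products with smooth cutoffs increasing to $1$. By (3.1), $P_1f(x)=[f,\Gamma_1(\cdot-x)]$ for $f\in\mathcal X$. Monotone convergence and (3.3) therefore give

$$P_1U(x)=\int\Gamma_1(z-x)\,\nu(dz),\qquad P_1U(0)\le P_1v(0)+C\sqrt D .$$

By Minkowski's inequality, (3.1) and condition (ii),

$$\Big\{\int w\,(P_1U)^2\Big\}^{1/2}\le\int\{(w*\Gamma_1^2)(z)\}^{1/2}\nu(dz)\le C\int\Gamma_1\,d\nu=CP_1U(0).\tag{3.4}$$

Jensen's inequality and the left inequality of (1.6) show that

$$\sqrt m\le e^{p/4}P_1\sqrt m\le CP_1U .$$

Also $\{P_1v(0)\}^2\le CP_1m(0)=C\int\varphi_2\,d\pi$. Together these inequalities prove (1.5).

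It remains to make the dependence on $\delta$ explicit. Since $C\varphi_2\le w/2+C'\varphi_1$ for some $C'$, (1.5) yields $\int w\,d\pi\le C\{D+m(0)\}$. The class $\mathcal C_B$ is invariant under translations of the problem. Hence

$$\int w(\mu-x)\,\pi(d\mu)\le C\{D+m(x)\}\qquad\text{for every }x,$$

and by (1.2)

$$\int w\,d\pi\le Ce^{C\|x\|}\{D+m(x)\}\qquad\text{for every }x.\tag{3.5}$$

We may take $\mu_0=0$. Let $\delta'$ dominate $\delta$ with gain $\varepsilon$ at $0$, and put $q=\|\delta-\delta'\|^2$. Then

$$\varepsilon^2\le4(p+B)\int q\varphi_1,\qquad\int q\varphi_2\le\sup_\mu E_\mu q\le4(p+B),\qquad\int qm\le4D .$$

The first inequality is the Schwarz inequality, and the last is Lemma 1.1(i). Multiply (3.5) by $q(x)\varphi_1(x)$ and integrate, using $e^{C\|x\|}\varphi_1(x)\le C'\varphi_2(x)\le C'$. The result is

$$\varepsilon^2\int w\,d\pi\le CD(\delta,\pi).$$

Lemma 1.1(ii) now gives (iii).

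*(i) implies (ii).* Suppose that (ii) fails. We construct an inadmissible $\delta\in\mathcal C_B$ for which $w$ is not attainable.

Put $u_z(y)=\Gamma_2(z-y)/\Gamma_2(z)$. By (3.1) there is a constant $A$ such that

$$u_z(y)\le Ae^{A\|y\|}\ \text{ for all }y,z,\qquad\sup_z\int wu_z^2=\infty .\tag{3.6}$$

For each $z$, the integral $\int\|\nabla\zeta_T\|^2u_z^2$ tends to $0$ as $T\to\infty$. Indeed it is $O(T^{2-p})$ if $B=0$, and exponentially small if $B>0$.

Start with $c_1=1$. Given $c_k$, choose in turn $z_k$, then $T_k\ge k$, and then $c_{k+1}\in(0,c_k/2]$, so that

$$c_k^2\int wu_{z_k}^2\ge k,\qquad\int\|\nabla\zeta_{T_k}\|^2\Big(\sum_{j\le k}c_ju_{z_j}\Big)^2\le1,\qquad\int\|\nabla\zeta_{T_k}\|^2\big(2c_{k+1}Ae^{A\|y\|}\big)^2\le1 .$$

Then $\psi=\sum_kc_ku_{z_k}$ satisfies

$$\int w\psi^2=\infty,\qquad\int\|\nabla\zeta_{T_k}\|^2\psi^2\le4\quad\text{for all }k.\tag{3.7}$$

The first and second derivatives of $\Gamma_2$ are bounded by a multiple of $\Gamma_3\asymp\Gamma_2$. Hence the series may be differentiated twice, these derivatives of $\psi$ are bounded by $C\psi$, and $H\psi>0$. By Stein's formula [15], the estimator $\delta^*(y)=y+2\nabla\log\psi(y)$ has the risk

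$$p+4E_\mu\{\Delta\psi(Y)/\psi(Y)\}\le p+B .$$

This estimator is generalized Bayes. Indeed $\psi=P_2F$ for a function $F\ge0$, and

$$\varphi_2(y-a)\varphi_2(y-a')=\varphi_1\Big(y-\frac{a+a'}2\Big)\varphi_4(a-a').$$

Thus $\psi^2=P_1\pi^*$, where $\pi^*$ is the image of $F(a)F(a')\varphi_4(a-a')\,da\,da'$ under the midpoint map.

Take a nonzero $\chi\in C_c^\infty$ with $\chi\ge0$. Choose $\eta>0$ so small that $H(\psi+\eta\chi)\ge0$, and define

$$\delta(y)=y+2\nabla\log\{\psi(y)+\eta\chi(y)\}.$$

Stein's formula shows that $\delta\in\mathcal C_B$. The continuous function $q=\|\delta-\delta^*\|^2$ is nonzero and has compact support. Hence $\delta$ is not real analytic, and it is inadmissible by Brown's theorem.

If $w$ were attainable for $\delta$, Theorem 2.1(ii) would give (2.2) with $m^*=\psi^2$. Take $f=\zeta_{T_k}$. By (3.7), the left side tends to infinity while the right side stays bounded. This is a contradiction. ∎

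Inequality (1.5) is related to the ground state alternative of Pinchover and Tintarev [11], in which the weight depends on the operator. Here one weight serves the whole class. The estimator $\delta^*$ in the last part is a multiple shrinkage estimator in the spirit of George [6]. Proper Bayes minimax estimators of this kind are studied by Bhagwat, Strawderman and George [2].

Spherical symmetry enlarges the set of universal rates.

**Theorem 3.2.** Let $p\ge3$. A radial weight $w$ is attainable for every inadmissible spherically symmetric minimax estimator if and only if $\int w<\infty$.

*Proof.* Suppose that $\int w<\infty$, and let $\delta$ be such an estimator. First let $\pi$ be rotation invariant with compact support. In the preceding proof $m^*$, $u$ and $v$ are then radial, and so is $U$ by uniqueness. The function $P_1U$ is smooth, radial and superharmonic, so it is largest at the origin. Thus (3.4) can be replaced by

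$$\int w\,(P_1U)^2\le\{P_1U(0)\}^2\int w,$$

and (1.5) follows as before.

For a finitely supported $\pi$, let $\bar\pi$ be its average over the orthogonal group. The risks of $\delta$ and $\delta_{\bar\pi}$ are radial, so $D(\delta,\bar\pi)\le D(\delta,\pi)$ by (1.4). Hence (1.5) for $\bar\pi$ implies (1.5) for $\pi$, and Lemma 1.1(iii) applies.

Suppose that $\int w=\infty$. In the preceding construction, replace $u_z$ by its average over rotations and take $\chi$ radial. These averages tend to $1$ pointwise as $\|z\|\to\infty$, so (3.6) holds by Fatou's lemma. The rest is unchanged, and the resulting estimator is spherically symmetric. ∎

**Corollary 3.1.**

(i) For $p\ge3$, the weight $\langle\mu\rangle^{-\kappa}$ is attainable for every inadmissible minimax estimator if and only if $\kappa>p$ and $\kappa\ge2p-4$.

(ii) For $p\ge3$, it is attainable for every inadmissible spherically symmetric minimax estimator if and only if $\kappa>p$.

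(iii) For $p\ge1$ and $B>0$, the weight $e^{-\gamma\|\mu\|}$ is attainable for every inadmissible member of $\mathcal C_B$ if and only if $\gamma>\sqrt B$.

*Proof.* (i) Suppose that $w*K\le CK$. Since $w*K\ge cw$, we have $\kappa\ge2p-4$. Since $K(z-y)/K(z)\to1$ as $\|z\|\to\infty$, Fatou's lemma gives $\int w<\infty$, that is, $\kappa>p$.

Conversely, assume both inequalities. In $\int w(y)K(z-y)\,dy$, the region $\|z-y\|\ge\|z\|/2$ contributes at most $CK(z)\int w$. The remaining region contributes at most

$$C\langle z\rangle^{-\kappa}\int_{\|x\|\le\|z\|}K(x)\,dx .$$

For large $\|z\|$ the last integral is $O(\|z\|)$ if $p=3$, $O(\log\|z\|)$ if $p=4$, and $O(1)$ if $p\ge5$. In each case the contribution is at most $CK(z)$.

(ii) This is a case of Theorem 3.2.

(iii) We have $K(z-y)/K(z)\le C\langle y\rangle^{p-1}e^{\sqrt B\|y\|}$, so $\gamma>\sqrt B$ is sufficient. Conversely, let $z$ tend to infinity along the first axis. By Fatou's lemma, $w*K\le CK$ implies that $\exp(\sqrt B\,y_1-\gamma\|y\|)$ is integrable. If $\gamma\le\sqrt B$, this function is bounded away from zero on a half-cylinder around that axis, which is impossible. ∎

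The next corollary shows that, for minimax estimators, the priors in Blyth's method [3] need not keep any mass on a fixed bounded set.

**Corollary 3.2.** Let $p\ge3$, $\kappa>p$ and $\kappa\ge2p-4$. A minimax estimator $\delta$ is admissible if and only if there are finite priors $\pi_n$ such that

$$D(\delta,\pi_n)\Big/\int\langle\mu\rangle^{-\kappa}\,d\pi_n\longrightarrow0 .$$

*Proof.* Combine Corollary 3.1(i) with parts (i) and (ii) of Lemma 1.1. ∎

Every gain obtained in this section is also achieved by an admissible generalized Bayes estimator, since the dominating estimator can be replaced by its canonical improvement.

## 4. Generalization of Akai's estimators

By Corollary 3.1(iii), bounded risk alone does not ensure a gain of power order. Two conditions on the form of an estimator are now shown to ensure it, even when the risk is unbounded. Under the first, the correction is a rational function with the same leading term as in (1.1).

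**Theorem 4.1.** Suppose that $\delta$ is not almost everywhere equal to a generalized Bayes estimator, that $R(\delta,\mu)\le C\langle\mu\rangle^{2N}$ for some $N\ge0$, and that

$$\limsup_{\|y\|\to\infty}\ y\cdot(\delta(y)-y)\le-b$$

for a real number $b$. Let $r\ge1$ be an integer with $b>p-2r$. Then there are $d>0$, an integer $k\ge r$, and a polynomial map $Q:R^p\to R^p$ of degree at most $2(k-r)$ such that

$$\delta(Y)+\frac{d\,Y}{(1+S)^r}+\frac{Q(Y)}{(1+S)^k}\tag{4.1}$$

has a gain over $\delta$ of at least $c\langle\mu\rangle^{-2r}$ for some $c>0$. If $\delta$ is spherically symmetric, the correction can be taken in the form $\sum_{j=r}^kd_jY/(1+S)^j$.

*Proof.* For a bounded vector field $e$ put

$$\Lambda e(\mu)=\langle\mu\rangle^{2r}E_\mu\{(\mu-\delta(Y))\cdot e(Y)\}.$$

This is a continuous function of $\mu$. The gain of $\delta+te$ over $\delta$ is

$$2t\langle\mu\rangle^{-2r}\Lambda e(\mu)-t^2E_\mu\|e(Y)\|^2.\tag{4.2}$$

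Let $e_0(y)=\langle y\rangle^{-2r}y$. Integration by parts gives

$$\Lambda e_0(\mu)=\langle\mu\rangle^{2r}E_\mu\Big\{\frac{2r-p-Y\cdot(\delta(Y)-Y)}{(1+S)^r}-\frac{2r}{(1+S)^{r+1}}\Big\}.$$

A bounded set of values of $Y$ contributes only $O(e^{-\|\mu\|^2/4})$ to the expectation. Hence $\liminf\Lambda e_0\ge2\tau$ at infinity, where $2\tau=b-p+2r>0$. The function $F=\min(\Lambda e_0,\tau)$ is therefore continuous on the compact space $\Omega=R^p\cup\{\infty\}$, with $F(\infty)=\tau$.

Let $\mathcal A$ be the algebra generated by $1$, $\langle y\rangle^{-2}$ and the functions $y_i\langle y\rangle^{-2}$. It is dense in $C(\Omega)$ by the Stone–Weierstrass theorem. Fix an integer $n$ with $2n>2r+N$. Let $\mathcal V$ be the space of vector fields whose components lie in $\langle y\rangle^{-2n}\mathcal A$. By the Schwarz inequality,

$$\langle\mu\rangle^{2r}E_\mu\{\|\mu-\delta(Y)\|\langle Y\rangle^{-2n}\}\le C\langle\mu\rangle^{2r+N-2n}.\tag{4.3}$$

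Thus, for $e\in\mathcal V$, the function $\Lambda e$ belongs to $C(\Omega)$ and vanishes at $\infty$.

We claim that $F+\Lambda e_1>0$ on $\Omega$ for some $e_1\in\mathcal V$. Otherwise the affine space $F+\Lambda\mathcal V$ can be separated from the open cone of positive functions. This gives a probability measure $\rho$ on $\Omega$ with

$$\int F\,d\rho\le0,\qquad\int\Lambda e\,d\rho=0\quad\text{for all }e\in\mathcal V.$$

Since $F(\infty)>0$, the measure $\rho$ is not concentrated at $\infty$. Hence $\pi=\langle\mu\rangle^{2r}\rho$, restricted to $R^p$, is a prior. By (4.3) and Fubini's theorem, the components of

$$\langle y\rangle^{-2n}(\delta_\pi(y)-\delta(y))\,m(y)$$

are integrable and orthogonal to $\mathcal A$. They therefore vanish almost everywhere, so $\delta$ is generalized Bayes. This contradiction proves the claim.

For $e=e_0+e_1$ we have $\inf\Lambda e>0$ and

$$E_\mu\|e\|^2\le C\langle\mu\rangle^{2-4r}\le C\langle\mu\rangle^{-2r}.$$

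By (4.2), $\delta+te$ has the asserted gain for small $t>0$, and it has the form (4.1).

If $\delta$ is spherically symmetric, average the correction over the orthogonal group. By convexity the lower bound on the gain is preserved. The map $Q(y)$ becomes $y$ times a polynomial in $\|y\|^2$, which gives the last assertion. ∎

**Example 4.1.** Let $p\ge3$ and $\delta(Y)=(1-b/(a+S))Y$, with $a\ge0$ and $b>0$. This estimator is not generalized Bayes, because marginal densities extend to entire functions and $(a+\|y\|^2)^{-b/2}$ does not. Its positive part is not analytic. Theorem 4.1 applies to both whenever $b>p-2r$, without the restriction $p>2(2r-1)$ of [1]. In particular, for every $p\ge3$, the positive-part James–Stein estimator is improved by at least $c\langle\mu\rangle^{-4}$ on adding a suitable sum $\sum_{j=2}^kd_jY/(1+S)^j$.

**Example 4.2.** Suppose that $\|\delta(y)\|\le\|y\|$ and that $\delta$ is not almost everywhere equal to an analytic function. Then Theorem 4.1 applies with $b=0$ and any integer $r>p/2$. This covers soft and hard thresholding of coordinates or of singular values at a positive threshold. It also covers projection on any closed convex cone that is not a subspace, such as isotonic regression.

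The second condition is algebraic. An estimator is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

**Theorem 4.2.** For every inadmissible semialgebraic estimator $\delta$ with finite risk, $\langle\mu\rangle^{-\kappa}$ is attainable for some $\kappa$.

*Proof.* We use the dimension theory of semialgebraic sets [4, Section 2.8]. We also use the fact that a semialgebraic function of $t$ satisfying a nonzero polynomial equation of degree $l$ is $O(t^l)$ as $t\to\infty$ [4, Section 2.6].

Let $\Sigma\subset R^{2p}$ be the closure of the graph of $g(y)=\delta(y)-y$. It has dimension $p$. For $N>0$ and $\xi\in R^p$ put

$$W(y)=\langle y-\xi\rangle^N,\qquad a(y)=\nabla\log W(y)=\frac{N(y-\xi)}{\langle y-\xi\rangle^2}.$$

Let $\sigma(y)$ be the distance from $(y,a(y))$ to $\Sigma$.

For fixed $N$, the map $(y,\xi)\mapsto(y,a(y))$ is at most two-to-one. Hence the set of pairs $(y,\xi)$ with $\sigma(y)=0$ has dimension at most $p$. So for each $N$ there is a $\xi$ for which $\sigma$ has only finitely many zeros.

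The function $\min_{\|y\|=t}\sigma(y)$ is semialgebraic in $(N,\xi,t)$. As a function of $t$ it therefore satisfies a nonzero polynomial equation whose degree is bounded independently of $(N,\xi)$. The same is true of its reciprocal. Consequently there is an $\alpha>0$, independent of $(N,\xi)$, such that each pair chosen above satisfies

$$\sigma(y)\ge\|y\|^{-\alpha}\qquad\text{for }\|y\|\ge t_0,\tag{4.4}$$

where $t_0=t_0(N,\xi)\ge1$. Fix such a pair with $N\ge\alpha(p+2)$.

Let $\pi$ be finitely supported, and let $x$ be a point at which $m/W$ is largest. Then

$$\nabla\log m(x)=a(x),\qquad m(x+z)\le C\langle z\rangle^Nm(x).$$

Consider the unit ball around $x$. There $m\ge c\,m(x)$, because $a$ is bounded and $\log m(y)+\|y\|^2/2$ is convex. The first and second derivatives of $m$ are bounded there by $CP_1m\le C'm(x)$. Hence $\nabla\log m$ is Lipschitz on this ball, with a constant independent of $\pi$.

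If $\|x\|\ge t_0$, then (4.4) shows that

$$\|\nabla\log m(y)-g(y)\|\ge\tfrac12\|x\|^{-\alpha}\qquad\text{whenever }\|y-x\|\le c\|x\|^{-\alpha}.$$

Therefore

$$D(\delta,\pi)\ge c\,m(x)\|x\|^{-\alpha(p+2)}\ge c\,m(x)/W(x).$$

If $\|x\|<t_0$, then $m(x)/W(x)\le m(x)\le C\int\varphi_2\,d\pi$.

For $w=\langle y\rangle^{-N-p-1}$ we have $\int wm\le Cm(x)/W(x)$. Thus (1.5) holds in both cases, and Lemma 1.1(iii) completes the proof. ∎
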